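# Online Packing LPs and the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online packing problem of Ochel, Radke, and Vöcking, the variables of a known LP can only be increased, and the remaining slack of each constraint is known only up to a factor of α. Englert, Matsakis, and Mucha studied how the competitive ratio depends on the number of variables. We ask how it depends on the number m of constraints, which is the number of batteries in the motivating application. The number of variables and the running time are unrestricted.

For every fixed m ≥ 2, we show that the optimal ratio is $\Theta(\alpha^{1/m}/\alpha)$ for deterministic algorithms and $\Theta(1/\ln^{m-1}\alpha)$ for randomized algorithms against an oblivious adversary. If α → ∞ and $\ln m/\ln\ln\alpha\to\infty$, the optimal deterministic ratio is

$$(1+o(1))\,\frac{\ln\alpha}{\alpha}\Big(1+\frac{\ln\alpha}{\ln m}\Big).$$

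The bounds for fixed m remain true if m only limits the number of constraints in which each variable appears, up to a factor of O(ln α) in the deterministic case. Limiting the rank does not have this effect: matrices of rank three already restrict deterministic algorithms to $O(\ln\alpha/\alpha)$.

## 1 Introduction

Ochel, Radke, and Vöcking [6] proposed the following model for resources whose capacity becomes clear only as they are used up. An online algorithm faces the packing LP

$$\max\ b^Tx\quad\text{subject to}\quad Ax\le c,\quad x\ge 0,$$

where A is non-negative and has no zero column, and b and c are positive. It knows A, b, and a parameter α > 1, but not c. It starts at x = 0. Before each step, an adversary reveals a vector ℓ with

$$\ell\le c\qquad\text{and}\qquad c-Ax\le\alpha(\ell-Ax).$$

The algorithm may then increase variables, subject to Ax ≤ ℓ. A lower bound on c stays valid once revealed, so we take ℓ to be non-decreasing over time, as in [4, Section 3]. An oblivious adversary fixes c in advance, together with each $\ell_i$ as a function of $(Ax)_i$. An algorithm is ρ-competitive if its (expected) profit is always at least ρ times the optimum, OPT. Thus algorithms give lower bounds and adversaries give upper bounds.

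Ochel et al. give an $\Omega(\ln\alpha/\alpha)$-competitive algorithm and an upper bound of $O(1/\sqrt\alpha)$. Englert, Matsakis, and Mucha [4] prove a deterministic upper bound of $O(d^2\alpha^{1/d}/\alpha)$ for d variables, which is $O(\ln^2\alpha/\alpha)$ for $d=\Theta(\ln\alpha)$. They extend it to randomized algorithms on much larger LPs, and they match it deterministically for d = 2.

In the application to sensor networks, the variables are broadcast scenarios and the constraints are batteries. Even a small network can have very many scenarios. The hard LP of [4] has the opposite shape: there are d variables and d! constraints, and every variable appears in all of them. This leads us to ask how many batteries it takes to make the problem hard. We know of no earlier guarantee better than order $\ln\alpha/\alpha$ even for two constraints, if the number of variables is unrestricted.

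### 1.1 Our results

Let $\rho_m(\alpha)$ be the optimal deterministic competitive ratio for LPs with at most m constraints, not counting x ≥ 0. We place no limit on running time.

For all m ≥ 2 and α > 1, we show that

$$\frac1{12}\cdot\frac{\alpha^{1/m}}{\alpha}\ \le\ \rho_m(\alpha)\ \le\ \binom{m+1}{2}\cdot\frac{\alpha^{1/m}}{\alpha}.$$

So the upper bound for which [4] uses d! constraints needs only d of them, and for fixed d no smaller number suffices.

Randomization changes the ratio from polynomial to polylogarithmic. For fixed m ≥ 2, the optimal ratio against an oblivious adversary is $\Theta(1/\ln^{m-1}\alpha)$.

For large m we find the leading constant. If α → ∞ and $\ln m/\ln\ln\alpha\to\infty$, then

$$\rho_m(\alpha)=(1+o(1))\,\frac{\ln\alpha}{\alpha}\Big(1+\frac{\ln\alpha}{\ln m}\Big).$$

The right hand side gives the correct order as soon as $m\ge\ln^{1+\varepsilon}\alpha$, for any fixed ε > 0. Hence the guarantee of [6] has the optimal deterministic order exactly when $m\ge\alpha^{\Omega(1)}$. The range between the general bounds $\ln\alpha/\alpha$ and $\ln^2\alpha/\alpha$ is traversed, up to a factor of $\ln\ln\alpha$, as m drops from polynomial to polylogarithmic in α.

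We also examine two weaker restrictions. Call an LP *k-column-sparse* if each variable appears in at most k constraints, a standard parameter in offline packing [2]. For fixed k ≥ 2 and any number of constraints, the optimal randomized ratio is $\Theta(1/\ln^{k-1}\alpha)$, and the optimal deterministic ratio is $\alpha^{1/k}/\alpha$ up to a factor of O(ln α). In contrast, rank three already forces a deterministic ratio of $O(\ln\alpha/\alpha)$, which matches the algorithm of [6].

Sections 2 and 3 contain the deterministic and randomized upper bounds. Section 4 gives the algorithms for few constraints and for sparse LPs, and Section 5 the algorithm for many constraints. Section 6 lists what remains open.

Throughout, $L=\ln\alpha$, $\beta=\alpha-1$, and $|x|=\sum_jx_j$. We scale the variables so that the objective is |x|, and call $\lambda=Ax$ the vector of *loads*.

## 2 Deterministic upper bounds

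**Theorem 1.** *Let $1=\kappa_1<\dots<\kappa_{m+1}=\alpha$ and $S_n=\kappa_1+\dots+\kappa_n$. Then*

$$\rho_m(\alpha)\le\frac1\beta\sum_{n=1}^m\frac{n(\kappa_{n+1}-\kappa_n)}{S_n}.$$

**Corollary 1.** *For all m ≥ 1 and α > 1, with $M=\ln\big(1+\frac m{1+L}\big)$,*

$$\rho_m(\alpha)\le\binom{m+1}2\frac{\alpha^{1/m}}{\alpha}\qquad\text{and}\qquad\rho_m(\alpha)\le e^{1/M}\,\frac L\beta\Big(1+\frac LM\Big).$$

*Proof.* For the first bound take $\kappa_n=\alpha^{(n-1)/m}$, and use $S_n\ge\kappa_n$ and $(\alpha^{1/m}-1)/\beta\le\alpha^{1/m}/\alpha$.

For the second take $\kappa_n=\big(\frac{n+L}{1+L}\big)^a$ with $a=L/M$. For r ≤ n we have $\kappa_r/\kappa_n\ge(r/n)^a$, so $S_n\ge n\kappa_n/(a+1)$. The numbers $d_n=\ln(\kappa_{n+1}/\kappa_n)$ sum to L, and each is at most $a/(1+L)\le1/M$. The n-th term of the sum is therefore at most $(a+1)(e^{d_n}-1)\le(a+1)e^{1/M}d_n$. □

Both adversaries in this section have the same form. They view each step as a continuous motion along a segment. For each constraint they keep a number $u_i$, initially α. At any moment a constraint is either *running*, in which case $u_i$ falls by β per unit of load, or *frozen*, in which case $u_i$ stays constant. They reveal $\ell_i=\lambda_i+(u_i-\lambda_i)/\alpha$ and take c to be the final (or limiting) value of u.

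**Observation 1.** *Any such adversary is legal.*

Indeed, $\ell_i$ is constant while i runs and non-decreasing while it is frozen. From λ ≤ ℓ we get ℓ ≤ u at all times, so by monotonicity ℓ ≤ c. Also $c-\lambda\le u-\lambda=\alpha(\ell-\lambda)$.

To prove Theorem 1, let the columns of A be all permutations of $(\kappa_1,\dots,\kappa_m)$. For geometric κ, this is the transpose of the matrix in [4].

Initially all constraints run. When n of them are running, sort their values as $u_{(1)}\le\dots\le u_{(n)}$. The adversary maintains the inequalities $u_{(r)}\ge\kappa_r$ for all r ≤ n. As soon as one of them becomes an equality, it takes the smallest such r.

- If r ≥ 2, it freezes the constraints of ranks r, …, n for good.
- If r = 1, the constraint of rank 1 has $\lambda_i=\ell_i=1$. All entries of A are positive, so the algorithm cannot continue.

A constraint frozen at rank s has capacity at least $\kappa_s$, and the running constraints satisfy the invariant. Hence c dominates some column of A, and OPT ≥ 1. The theorem now follows from the next lemma.

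**Lemma 1.** *The profit of the algorithm is at most the bound in Theorem 1.*

*Proof.* Consider the potential

$$\Phi=\frac{\sum_{s=1}^n u_{(s)}-n\kappa_n}{S_n}+\sum_{s=1}^{n-1}\frac{s(\kappa_{s+1}-\kappa_s)}{S_s}.$$

Its initial value is β times the claimed bound. Any n entries of a column sum to at least $S_n$, so each unit of profit lowers Φ by at least β. It remains to show that freezing does not increase Φ and that Φ ≥ 0.

Two operations on the list of values do not increase Φ. The first is lowering a value. The second is deleting the largest value when it equals $\kappa_n$ and n ≥ 2. In that case the numerator $D=\sum_s u_{(s)}-n\kappa_n$ is non-positive, and the deletion changes Φ by $D/S_{n-1}-D/S_n\le0$.

Freezing amounts to lowering $u_{(s)}$ to $\kappa_s$ for all s ≥ r and then deleting these values from the top. From any state, the same operations lead to the list $(\kappa_1)$, whose potential is 0. Hence Φ ≥ 0. □

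**Rank three.** Place sensors on a line, and let a mobile sink stay at any of their positions. Per unit of time, each sensor spends one plus its squared distance to the sink. Maximizing the lifetime of this network is a packing LP with entries $a_{ij}=1+(p_i-p_j)^2$. Expanding the square shows that the rank is at most three.

**Theorem 2.** *For α ≥ 9, there is an LP of this form on which every deterministic algorithm has competitive ratio $O(\ln\alpha/\alpha)$.*

*Proof.* Let $N=\lfloor\log_9\alpha\rfloor$. Index rows and columns by $i\in\{0,1\}^N$, and put $p_i=2\sum_{r=1}^N i_r3^{r-1}$. If h is the largest position in which i and j differ, then $3^{h-1}<|p_i-p_j|\le3^h-1$, so

$$9^{h-1}\le a_{ij}\le9^h.$$

A *block of height h* consists of all indices with given bits in the positions above h. For h ≥ 1, bit h splits it into two halves. Every column has entries of at least $9^{h-1}$ throughout one of these halves.

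The adversary plays rounds h = N, …, 1. At the start of round h there is an active block of height h whose values $u_i$ lie in $[9^h,9^{h+1}]$. Each of its constraints runs until $u_i=9^h$ and is then frozen. All other constraints are frozen. The round ends when an entire half has reached $9^h$, and that half becomes the active block.

If the algorithm gains G in round h, then every constraint in one of the halves receives load at least $9^{h-1}G/2$. A load of $9^{h+1}/\beta$ ends the round, so $G\le162/\beta$.

After round 1, the single active constraint has $u_i=9$, and we let it run forever. Its revealed slack is at most 9/α and its entries are at least 1, so the algorithm gains at most 9/α more. The total profit is at most $(162N+9)/\beta$.

Let j lie in the last active block, and let $h_0\ge0$ be the height of that block. A row discarded in round h has $c_i\ge9^h\ge a_{ij}$. A row of the last block has $c_i\ge9^{h_0}\ge a_{ij}$. Hence $x_j=1$ is feasible and OPT ≥ 1. □

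## 3 Randomized upper bound

**Theorem 3.** *For fixed m ≥ 2, every randomized algorithm for LPs with m constraints has competitive ratio $O(1/\ln^{m-1}\alpha)$ against an oblivious adversary.*

*Proof.* As in [4], we use Yao's principle. Let $N=\lfloor\frac12\log_2\alpha\rfloor$ and $\delta=2^N/\alpha\le\alpha^{-1/2}$. Let Z be the set of non-negative integer vectors $z\in\mathbb Z^m$ with sum N. For each z ∈ Z, the matrix has a column $(2^{z_1},\dots,2^{z_m})$.

The adversary chooses z ∈ Z uniformly and lets c be the corresponding column, so OPT ≥ 1. It reveals $\ell_i=\min\{c_i,\lambda_i+\delta\}$. This is legal because $c_i\le\alpha\delta$.

Fix a deterministic algorithm and interpolate its steps linearly. For g > 0, let $Z_g$ be the set of z on which its profit exceeds g + δ. All entries of A are at least 1. So for $z\in Z_g$, every true slack still exceeds δ when the profit is g. Up to that moment the algorithm has only seen $\ell=\lambda+\delta\mathbf 1$. Its load vector λ at profit g is therefore the same for all $z\in Z_g$.

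By concavity of the logarithm, $\sum_i\log_2(\lambda_i/g)\ge N$. For $z\in Z_g$, the integers $z_i-\lceil\log_2\lambda_i\rceil$ are thus non-negative and sum to at most $m\log_2(1/g)$. Hence $Z_g$ is empty for g > 1. Since z is determined by m − 1 of its coordinates, for g ≤ 1 we get

$$|Z_g|\le\big(1+m\log_2(1/g)\big)^{m-1}.$$

As $|Z|\ge(N+1)^{m-1}/(m-1)!$, the expected profit is at most

$$\delta+\frac{(m-1)!}{(N+1)^{m-1}}\int_0^1\big(1+m\log_2(1/g)\big)^{m-1}dg=O(1/\ln^{m-1}\alpha).\qquad\square$$

An LP with k constraints is k-column-sparse. So Corollary 1 and Theorem 3, with m = k, also apply to k-column-sparse LPs.

## 4 Tight lower bounds for few constraints

From now on, scale the rows so that the first revealed vector is **1**. Then $c\in[1,\alpha]^m$. Our algorithms keep an upper estimate $u_i$ of $c_i$, namely the smallest value of

$$\lambda_i+\alpha(\ell_i-\lambda_i)=\alpha\ell_i-\beta\lambda_i$$

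seen so far. The following facts are immediate from this formula and the monotonicity of ℓ.

**Observation 2.**

1. *The estimate $u_i$ starts at α, never increases, and is at least $c_i$.*
2. *A step that adds load $v_i$ lowers $u_i$ by at most $\beta v_i$.*
3. *If $u_i\ge2\lambda_i$, then the revealed slack of i is at least $u_i/(2\alpha)\ge1/(2\alpha)$.*

Let f(v) be the optimal value of the LP with right hand side v ≥ 0. To *spend* v means to add an optimal solution of that LP to x. Let $N_j$ be the set of constraints containing variable j. We say that spending v gives j a *credit* of $\min_{i\in N_j}v_i/c_i$.

Let x* be an optimal solution for c. Multiplying each $x_j^*$ by its credit yields a feasible solution for v. Summing over the steps gives the next observation.

**Observation 3.** *If every variable receives a total (expected) credit of at least ρ, then the (expected) profit is at least ρ · OPT.*

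### 4.1 Deterministic algorithm

**Theorem 4.** *Let k ≥ 2. There is a deterministic $\alpha^{1/k}/(12\alpha)$-competitive algorithm for LPs with at most k constraints. For k-column-sparse LPs, there is a deterministic $\alpha^{1/k}/(6\alpha\lceil\log_2\alpha\rceil)$-competitive algorithm.*

Let $q=(\alpha/(3k))^{1/k}$, and note that $q\ge\alpha^{1/k}/3$. If q < 2, then spending **1** gives ratio 1/α, which suffices. So assume q ≥ 2, and define

$$\theta_t=5q^{k-t}\ \ (1\le t\le k),\qquad\theta_{k+1}=0,\qquad K=\theta_1=\frac{5\alpha}{3kq}\le\frac\alpha q.$$

The idea is to let the estimates descend through the k ranges between these thresholds, slowing down a constraint whenever its estimate gets ahead. This hurts a variable only while one of its true capacities lies in the current range. A variable with k constraints may be hurt in all k ranges. An initial calibration, which fixes the order in which constraints move on, takes care of this case.

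**Calibration.** Initially all constraints are open. Each step spends $\varepsilon=1/(4\alpha)$ on every open constraint and 0 on the others. Let s be ε times the number of steps so far. As soon as $u_i\le Ks$, we close i and put $\gamma_i=s$.

An open constraint has $u_i>Ks\ge2\lambda_i$, so these steps are feasible. When all constraints are closed,

$$\tfrac12\le\gamma_i\le\frac{2\alpha}K,\qquad\lambda_i\le\gamma_i,\qquad(K-1)\gamma_i\le u_i\le K\gamma_i.\tag{1}$$

Here $\gamma_i\ge1/2$ follows from $K\gamma_i\ge u_i\ge\alpha-\beta\gamma_i$. One step before i was closed, its estimate exceeded $K(\gamma_i-\varepsilon)$. This gives $\gamma_i\le\alpha/K+\varepsilon\le2\alpha/K$, and also $u_i\ge K\gamma_i-(K+\beta)\varepsilon\ge K\gamma_i-\frac12$.

**Groups.** We partition the constraints into groups $G_1,\dots,G_n$.

- If there are at most k constraints, let n = 2. The group $G_2$ consists of one constraint of minimum $\gamma_i$, and $G_1$ contains the rest.
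- In the sparse case, let $n=\lceil\log_2(3kq)\rceil$, so that $2\le n\le\lceil\log_2\alpha\rceil$. Put i in $G_r$ if $2^{-r}<K\gamma_i/(2\alpha)\le2^{1-r}$. By (1), this assigns every constraint.

Both partitions have the following property.

**(P)** If $|N_j|=k$ and $i\in N_j$ lies in the last group that meets $N_j$, then $\gamma_i\le2\min_{i'\in N_j}\gamma_{i'}$.

**Rounds.** Each constraint has a *level*, initially 1. The algorithm first plays one round. Then, for t = 1, …, k − 1 and, for each t, for r = 1, …, n, it moves $G_r$ from level t to level t + 1 and plays another round. There are at most nk rounds, and a constraint stays at each level for at most n of them.

A round has duration $\tau=q/(2n\alpha)$. During a round, a constraint i at level t has *rate*

$$w_i=\begin{cases}K\gamma_i&\text{if }u_i>\theta_t\gamma_i\quad\text{(fast)},\\ \theta_{t+1}\gamma_i&\text{otherwise}\quad\text{(slow)}.\end{cases}$$

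The round is divided into steps of equal length Δ, each of which spends Δw for the current rates. We choose Δ so that $\Delta K\gamma_i\le1/(4\alpha)$ for all i.

**Lemma 2.** *All steps are feasible.*

*Proof.* The rounds add load at most $nk\tau K\gamma_i=\frac56\gamma_i$, so $\lambda_i\le2\gamma_i$ throughout. By Observation 2, it suffices to show that $u_i\ge4\gamma_i$ throughout.

We claim that $u_i\ge(\theta_t-1)\gamma_i$ when i enters level t. For t = 1 this is (1). A fast step at level t leaves $u_i\ge\theta_t\gamma_i-\frac14\ge(\theta_t-1)\gamma_i$. Once i is slow, it stays slow for the rest of the level. For t < k, the slow steps lower $u_i$ by at most

$$\beta n\tau\,\theta_{t+1}\gamma_i\le\tfrac q2\,\theta_{t+1}\gamma_i\le(\theta_t-\theta_{t+1})\gamma_i,$$

which proves the claim for t + 1. At level k, slow steps add no load. Hence $u_i\ge(\theta_k-1)\gamma_i=4\gamma_i$ at all times. □

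**Lemma 3.** *Every variable receives a credit of at least τ.*

*Proof.* Say that i has *type* t if $\theta_{t+1}<c_i/\gamma_i\le\theta_t$. By (1), every constraint has a type in {1, …, k}.

If the level of i differs from its type, then $w_i\ge c_i$. This is clear when i is fast. When i is slow at level t, we have $c_i\le u_i\le\theta_t\gamma_i$. Its type then exceeds t, so $c_i\le\theta_{t+1}\gamma_i=w_i$.

Thus j receives credit at least τ in any round in which no constraint of $N_j$ has level equal to its type. Suppose there is no such round. For each t there is a round in which all constraints are at level t, so $N_j$ contains a constraint $i_t$ of type t. Since $|N_j|\le k$, we have $N_j=\{i_1,\dots,i_k\}$.

Suppose that $i_t$ lies in an earlier group than $i_{t+1}$. Consider the round just after $i_t$ moves to level t + 1. In this round $i_{t+1}$ is still at level t, and all levels are t or t + 1. So no constraint of $N_j$ has level equal to its type, a contradiction. It follows that $i_1$ lies in the last group that meets $N_j$.

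Let $\gamma=\min_{i\in N_j}\gamma_i\ge\frac12$. By (P), $c_{i_1}\le2K\gamma\le2\alpha\gamma/q$. For t ≥ 2, (1) gives

$$c_{i_t}\le\frac Kq\cdot\frac{2\alpha}K\le\frac{4\alpha\gamma}q.$$

All constraints of $N_j$ were open during the first γ/ε calibration steps. These steps gave j a credit of at least $q/(4\alpha)\ge\tau$. □

Since $\tau\ge\alpha^{1/k}/(6n\alpha)$, Theorem 4 follows from Observation 3.

### 4.2 Randomized algorithm

The next algorithm guesses the scale of each capacity, in the spirit of the classify-and-randomly-select method [1]. Running it over a range of time scales means that only the ratios between the capacities of a variable have to be guessed correctly. This saves one logarithm.

**Theorem 5.** *For k-column-sparse LPs, there is a randomized algorithm with competitive ratio at least $\big(2e^2k(1+\ln\alpha)^{k-1}\big)^{-1}$ against an oblivious adversary.*

*Proof.* Let $R=(1+1/k)(1+L)$. Choose $\xi_i\in[0,R]$ independently and uniformly, and put $w_i=e^{\xi_i}$. Divide time into steps of length $\Delta=e^{-R}/(2\alpha)$. The step starting at time $t_0$ spends $\Delta w_i$ on each constraint with $u_i\ge2t_0w_i$, and 0 on the others. Since $\lambda_i\le t_0w_i$, the step is feasible. Nothing is spent in steps that start after time α/2.

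Fix a variable j and a time t, and let $\sigma=\ln(2t)$. Suppose that

$$\ln c_i-\sigma-1\le\xi_i\le\ln c_i-\sigma\qquad\text{for all }i\in N_j.$$

Then $u_i\ge c_i\ge2tw_i$ and $w_i/c_i\ge1/(2et)$ for all $i\in N_j$. So at time t, variable j receives credit at rate at least 1/(2et).

For $\sigma\in[L-R,-1]$, each of these unit intervals lies in [0, R], so the event has probability at least $R^{-k}$. This range of σ has length (1 + L)/k, and dt/t = dσ. The expected credit of j is therefore at least

$$\frac{1+L}{2ekR^k}\ge\frac1{2e^2k(1+L)^{k-1}}.\qquad\square$$

## 5 Tight lower bound for many constraints

**Theorem 6.** *For α → ∞, uniformly in m,*

$$\rho_m(\alpha)\ge\Big(1-O\Big(\frac{\ln L}L\Big)\Big)\frac L\alpha\Big(1+\frac L{\ln(mL)}\Big).$$

Together with the second bound of Corollary 1, this gives the result announced in the introduction.

**Corollary 2.** *Let α → ∞. If $\ln m/\ln L\to\infty$, then $\rho_m(\alpha)=(1+o(1))\frac L\alpha\big(1+\frac L{\ln m}\big)$. If $m\ge L^{1+\varepsilon}$ for a fixed ε > 0, then $\rho_m(\alpha)=\Theta\big(\frac L\alpha(1+\frac L{\ln m})\big)$.*

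The algorithm combines two standard tools, exponential weights for packing [7] and following a regularized leader [5]. Here the weights depend on how far the estimates have fallen, and the potential measures how much weighted capacity a candidate solution leaves unused.

Assume L ≥ 4, and let

$$\mu=\frac{\ln(mL)}L\ge\frac1L,\qquad\eta=\mu^2+2\mu,\qquad\nu=\beta\mu^2.$$

Put $g_0=f(\mathbf 1)/\alpha$ and $g=g_0+|x|$. Since $f(\mathbf 1)\le\mathrm{OPT}\le\alpha f(\mathbf 1)$, we have $g_0\le\mathrm{OPT}/\alpha$. The *state* s = (u, g) lies in the compact set $[1,\alpha]^m\times[g_0,2\alpha^2g_0]$.

For y in the polytope $P(u)=\{y\ge0:Ay\le u\}$, define

$$W(u,y)=\sum_i\Big(\frac\alpha{u_i}\Big)^{\eta}\Big(1-\frac{(Ay)_i}{u_i}\Big),\qquad F(s,y)=\ln W(u,y)-\frac{\nu g}{|y|}-\epsilon\|y\|_2^2.$$

We set F = −∞ if y = 0 or W = 0. The constant ϵ > 0 is chosen so that $\epsilon\|y\|_2^2\le1/L$ on $P(\alpha\mathbf 1)$.

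The function F is strictly concave in y where it is finite. It therefore has a unique maximizer y(s) on P(u). Let Ψ(s) be the maximum value. The function $e^F$ is continuous, and the non-empty compact set P(u) depends continuously on u. By Berge's maximum theorem [3], a unique maximizer is continuous under these conditions, so y(s) is continuous.

The algorithm uses a step size τ ≤ 1/(2α), chosen sufficiently small in terms of A and α. It repeats the following.

1. If $u_i\le2\lambda_i$ for some i, stop.
2. Otherwise, add τ·y(s) to x.

A step adds load at most $\tau u_i$, so it is feasible by Observation 2. By compactness, |y(s)| and W(u, y(s)) are bounded away from 0. In particular, the algorithm stops after O(1/τ) steps.

**Lemma 4.** *If τ is sufficiently small, then $\Psi(s)\le\ln m+1/L$ at all times.*

*Proof.* Initially Ψ ≤ ln m. It suffices to show that each step increases Ψ by at most o(τ) as τ → 0, uniformly over all states and all responses of the adversary.

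Consider a step from s to s′, and let y = y(s) and y′ = y(s′). We have $\|s'-s\|=O(\tau)$, so $\|y'-y\|=o(1)$ by uniform continuity. The formula for F is continuously differentiable in a neighborhood of the compact graph of y(·). Since $y'\in P(u')\subseteq P(u)$,

$$\Psi(s')-\Psi(s)\le F(s',y')-F(s,y')=\nabla_sF(s,y)\cdot(s'-s)+o(\tau).$$

We show that the first-order term is non-positive. The profit grows by τ|y|, which contributes −ντ.

For the estimates, write $z_i=(Ay)_i/u_i\in[0,1]$ and $\omega_i=(\alpha/u_i)^\eta$. Then

$$\frac{\partial W}{\partial u_i}=-\frac{\omega_i}{u_i}\big(\eta(1-z_i)-z_i\big),\qquad0\le u_i-u_i'\le\beta\tau z_iu_i.$$

Our choice of η gives the identity

$$\mu^2(1-z)-z\big(\eta(1-z)-z\big)=\big(\mu-(1+\mu)z\big)^2\ge0.$$

So the change in $u_i$ contributes at most $\beta\tau\mu^2\omega_i(1-z_i)/W$. These contributions sum to at most $\beta\tau\mu^2=\nu\tau$. □

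**Lemma 5.** *If τ is sufficiently small, then at termination every constraint satisfies $\lambda_i\le2\alpha g/\mathrm{OPT}+O(L^3)$.*

*Proof.* In any state we have $x^*\in P(u)$, and hence $W(u,x^*/2)\ge\frac12\sum_i\omega_i\ge\frac12W(u,y(s))$. The inequality $F(s,y(s))\ge F(s,x^*/2)$ therefore gives

$$\frac{\nu g}{|y(s)|}\le\frac{2\nu g}{\mathrm{OPT}}+\ln2+\frac1L\le\frac{2\nu g}{\mathrm{OPT}}+1.$$

A step raises g by $\Delta g=\tau|y(s)|$, and Δg ≤ g for small τ. Thus

$$\tau\le\frac{2\Delta g}{\mathrm{OPT}}+\frac{\Delta g}{\nu g}\le\frac{2\Delta g}{\mathrm{OPT}}+\frac2\nu\ln\frac{g+\Delta g}g.$$

Summing over all steps, the total of the step sizes is at most $2g/\mathrm{OPT}+2\ln(2\alpha^2)/\nu$. Each load is at most α times this total, and $\nu\ge\beta/L^2$. □

*Proof of Theorem 6.* Consider the final state. The profit is $g-g_0\ge g-\mathrm{OPT}/\alpha$. If $g\ge L^3\,\mathrm{OPT}/\alpha$, this already exceeds the claimed bound.

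Otherwise, Lemma 5 and the stopping rule give a constraint with $u_i=O(L^3)$. For $y=(1-1/L)x^*$ we have $W(u,y)\ge(\alpha/u_i)^\eta/L$. Lemma 4 now yields

$$\ln m+\frac1L\ \ge\ F(s,y)\ \ge\ \eta\big(L-O(\ln L)\big)-\ln L-\frac{\nu g}{(1-1/L)\,\mathrm{OPT}}-\frac1L.$$

Using $\ln m+\ln L=\mu L$, $\eta\le2(\mu^2+\mu)$, and $1/L\le\mu$, we obtain

$$\frac{\nu g}{(1-1/L)\,\mathrm{OPT}}\ge(\mu^2+\mu)\big(L-O(\ln L)\big).$$

Since $\nu=\beta\mu^2$, it follows that $g/\mathrm{OPT}\ge(1+1/\mu)(L-O(\ln L))/\alpha$. Subtracting $g_0/\mathrm{OPT}\le1/\alpha$ completes the proof. □

## 6 Conclusions

We have determined the order of the deterministic ratio for every fixed number of constraints and for $m\ge\ln^{1+\varepsilon}\alpha$. Between these ranges our bounds can differ by a factor that grows with m and is at most $O(m^2)$. After optimizing over κ, the bound of Theorem 1 is asymptotically exact when $\ln m/\ln\ln\alpha\to\infty$. We do not know whether it equals $\rho_m(\alpha)$ for all m and α.

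For k-column-sparse LPs with fixed k, a factor of O(ln α) remains in the deterministic case. It comes only from the number of groups in Section 4.1. Our randomized bounds are tight only for fixed m or k, and their behavior when these parameters grow with α is open.

Finally, the algorithms of Section 4 use A only to turn a vector of capacities into a solution, while the algorithm of Section 5 uses A to choose its direction. It would be interesting to know whether this is necessary, and whether the ratio of Theorem 6 can be achieved in polynomial time.
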